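# Global optimality for kernel estimators of continuous DPPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fanuel and Bardenet estimate a continuous determinantal point process (DPP) by minimizing a non-convex penalized likelihood over positive operators on an RKHS. They identify the minimizer under two assumptions: there is one sample, and that sample doubles as the quadrature rule for the normalizing constant. We remove the second assumption and find the exact condition that replaces the first. The objective has a unique stationary point for every kernel, quadrature rule and penalty if and only if the empirical law of the samples satisfies a matrix-valued FKG inequality. In general, the best constant in this inequality determines the critical normalized penalty to within one unit. Under the inequality, the problem has a convex dual, which we solve at an explicit linear rate. The regularized Picard iteration then also converges to the global minimizer, but with $n$ quadrature nodes its error after $t$ steps is asymptotically at least $n/t$. Finally, two disjoint samples suffice to create exponentially many spurious local minima and to make the problem NP-hard.

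## 1 Introduction

A determinantal point process (DPP) describes a random configuration of repelling points through the minors of a kernel [Macchi, 1975]. Fitting that kernel to data is a basic task in machine learning [Kulesza and Taskar, 2012] and in spatial statistics [Lavancier et al., 2015]. The log-likelihood is not concave, so fitting algorithms rarely come with a guarantee of optimality.

Fanuel and Bardenet [2021], henceforth FB, proposed a nonparametric estimator for continuous DPPs. They parametrize the likelihood kernel by a positive operator on a reproducing kernel Hilbert space (RKHS), penalize its trace, and approximate the normalizing constant using random quadrature nodes. Their guarantees concern a global minimizer, whereas their algorithm is only shown to be monotone. They identify the minimizer in one case: a single sample, with quadrature nodes equal to the sample points. This case is outside the scope of their guarantees, which require independently drawn nodes.

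We determine which of these two assumptions is needed. The assumption on the nodes is not. For a single sample, the setting of the main experiments of FB, the objective has exactly one stationary point, whatever the kernel, the nodes and the penalty. The assumption of a single sample should be replaced by a correlation inequality for the empirical law of the data, which is necessary and sufficient. Under this inequality, we prove global convergence of the algorithm of FB, show that it is necessarily slow, and give a linearly convergent alternative. For two disjoint samples, we prove that no efficient algorithm can work for all kernels unless P = NP.

Section 2 recalls the estimator and related work. The exact condition is stated in Section 3. Section 4 describes the two algorithms, Section 5 gives their guarantees, and Section 6 treats two samples. All proofs are in the Supplementary Material.

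### 1.1 Notation and background

**Sets.** The samples are finite subsets $\mathcal C_1,\dots,\mathcal C_s$ of a compact set $\mathcal X\subset\mathbb R^d$. Their union $\mathcal C=\{x_1,\dots,x_k\}$, with $k\ge1$, is identified with $\{1,\dots,k\}$. Independent samples of a continuous DPP are almost surely disjoint, but we allow overlaps in order to cover finite ground sets. We write $\mathcal Y$ for one of the $s$ samples chosen uniformly at random; $\mathbb P$ and $\mathbb E$ always refer to this choice. Set $\pi(\mathcal U)=\mathbb P(\mathcal U\subset\mathcal Y)$.

**Operators and matrices.** Let $\mathcal H$ be a real RKHS with a bounded continuous kernel and feature map $\phi$. Let $\mathcal S_+(\mathcal H)$ be its cone of positive semi-definite trace-class operators. We write $\|\cdot\|$ for the Hilbert–Schmidt norm and $\|\cdot\|_{op}$ for the operator norm. Define $\Phi:\mathbb R^k\to\mathcal H$ by $\Phi e_i=\phi(x_i)$. As in FB, the kernel matrix $\Phi^*\Phi$ is assumed invertible.

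**Restriction operators.** Given nodes $\mathcal I=\{x_1',\dots,x_n'\}$, let $Sg=n^{-1/2}(g(x'_j))_{j\le n}$. The exact normalizing constant corresponds instead to the restriction $S:\mathcal H\to L^2(\mathcal X)$. Theorems 2(i), 4 and 5 hold for any compact operator $S$, and thus cover both cases. We set $\tau=\|S\|_{op}^2$, which is at most $\sup_x\|\phi(x)\|^2$ in both cases.

## 2 Penalized likelihood for determinantal point processes

**The estimator.** For a $k\times k$ matrix $Y\succeq0$, let $\ell(Y)=\mathbb E\log\det Y_{\mathcal Y\mathcal Y}$, an empty determinant being $1$. For $\lambda>0$, the estimator of FB solves

$$\min_{A\in\mathcal S_+(\mathcal H)}F(A),\qquad F(A)=-\ell(\Phi^*A\Phi)+\log\det(I+SAS^*)+\lambda\operatorname{Tr}A.\tag{1}$$

The first term is convex and the second is concave. Put

$$M(A)=(I+SAS^*)^{-1},\qquad G(M)=\lambda I+S^*MS,$$

so that $I-M(A)$ is the correlation kernel of the fitted DPP. Where $F$ is finite,

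$$\nabla F(A)=G(M(A))-\Phi\,\nabla\ell(\Phi^*A\Phi)\,\Phi^*.$$

We call $A$ *stationary* if $F(A)<\infty$, $\nabla F(A)\succeq0$ and $\nabla F(A)A=0$. Local minimizers are stationary. A local minimizer is *spurious* if it is not global.

With quadrature nodes, FB reduce (1) to the span of the features of $\mathcal C\cup\mathcal I$, which we identify with $\mathbb R^m$. This matrix problem depends on the kernel only through its Gram matrix on $\mathcal C\cup\mathcal I$. Appendix B of FB gives a formula for its solution when $s=1$ and $\mathcal I=\mathcal C$.

**Previous work on DPP likelihoods.** Most results on the likelihood landscape concern finite DPPs without a penalty. Brunel et al. [2017] exhibited exponentially many critical points, and Friedman et al. [2023] found further ones. Grigorescu et al. [2022] proved that maximum likelihood is NP-hard, using a number of samples that grows with the ground set. Monotone algorithms were given by Mariet and Sra [2015] and by Kawashima and Hino [2023]; the latter linearize the normalizing constant, as we do.

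Closest to our condition is the work of Anzai and Hino [2026]. They show that the best finite DPP approximation of a weakly positively associated law is diagonal, and that a negatively correlated pair destroys the local optimality of the diagonal kernel. In (1), the features are arbitrary, the minimizer is generally not diagonal, and we control all stationary points. Statistical risk is a separate question, for which see Baraud [2026].

Several of our tools are classical. The dual problem is that of Toland [1978], and Algorithm 1 is a concave–convex procedure [Yuille and Rangarajan, 2003]. The passage from a curvature bound to a rate is the Bregman argument of Lu et al. [2018]; see also Faust et al. [2023]. What is new in that part is the curvature bound and its link to the correlations of the data.

## 3 An exact condition for global optimality

**The repulsion index.** Given a basis $v_1,\dots,v_k$ of $\mathbb R^k$, let $P_{\mathcal U}$ be the orthogonal projector onto the span of $\{v_i:i\in\mathcal U\}$, and let $\bar P=\mathbb EP_{\mathcal Y}$. The *repulsion index* of the data is the smallest $\rho\ge1$ such that

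$$\operatorname{Tr}(\bar PH\bar PH)\le\rho\;\mathbb E\operatorname{Tr}(P_{\mathcal Y}HP_{\mathcal Y}H)\tag{2}$$

for every basis and every symmetric matrix $H$. We set $\rho=\infty$ if there is no such number.

The index depends only on which points belong to which samples. Since $P_{\mathcal U}$ increases with $\mathcal U$, the case $\rho=1$ is a matrix-valued positive correlation inequality.

**Proposition 1** (Values of the index). *Let $p(\mathcal U)=\mathbb P(\mathcal Y=\mathcal U)$.*

*(a) If $p(\mathcal U\cup\mathcal V)\,p(\mathcal U\cap\mathcal V)\ge p(\mathcal U)\,p(\mathcal V)$ for all $\mathcal U,\mathcal V$, then $\rho=1$. This covers a single sample, nested samples, and product laws.*

*(b) The index is finite if and only if $\mathcal C$ is one of the samples. In that case $\rho\le1/p(\mathcal C)$, and $\pi(\mathcal U)\pi(\mathcal V)\le\rho\,\pi(\mathcal U\cup\mathcal V)$ for all disjoint $\mathcal U,\mathcal V$.*

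The proof is in Section B.1.

**The critical penalty.** Rescaling the kernel amounts to rescaling $\lambda$, so the relevant parameter is $\lambda/\tau$. For $x\ge1$, let $\beta(x)=\sqrt x-2+1/\sqrt x$, with $\beta(\infty)=\infty$. This function is positive for $x>1$.

**Theorem 2** (Critical penalty).

*(i) If $\rho<\infty$ and $\lambda>(\sqrt\rho-1)\tau$, then $F$ has exactly one stationary point $A_\star$. It is the global minimizer and has rank $k$.*

*Conversely, fix $\lambda>0$ and $n\ge k$ distinct nodes outside $\mathcal C$. Call a kernel $r$-admissible if its Gram matrix on $\mathcal C\cup\mathcal I$ is invertible and $\lambda>r\tau$.*

*(ii) If $0<r<\beta(\rho)$, then some $r$-admissible kernel gives a stationary point that is not a local minimizer.*

*(iii) Suppose that $\rho_{ij}=\pi(\{i\})\pi(\{j\})/\pi(\{i,j\})$ lies in $(1,\infty]$ for some $i\ne j$. If $0<r<\beta(\rho_{ij})$, then some $r$-admissible kernel gives a spurious local minimizer, and some gives two distinct global minimizers.*

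The proof is in Sections B.2 and B.3. We make two comments. First, the value of $\lambda/\tau$ beyond which all stationary points are optimal, for all kernels, lies between $\beta(\rho)$ and $\sqrt\rho-1$. These bounds differ by less than one, vanish together, and are infinite together. Second, the rank of $A_\star$ does not depend on $n$, which explains the low rank that FB observe numerically.

**Corollary 3** (The condition replacing $s=1$ and $\mathcal I=\mathcal C$). *For given samples, the following are equivalent:*

*(a) for all kernels, nodes and $\lambda>0$, every stationary point is a global minimizer;*

*(b) for all kernels, nodes and $\lambda>0$, the stationary point is unique;*

*(c) $\rho=1$.*

*For pairwise disjoint samples, they hold if and only if exactly one sample is nonempty. Otherwise, spurious local minimizers occur for kernels with arbitrarily large $\lambda/\tau$.*

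This follows from Proposition 1 and Theorem 2, because $\rho_{ij}=\infty$ when $i$ and $j$ belong to no common sample.

**A convex dual problem.** Let $\mathcal M$ be the set of operators $M=I-\mathsf K$, where $\mathsf K\succeq0$ is trace class and $\|\mathsf K\|_{op}<1$. Thus $\mathsf K$ ranges over the correlation kernels of L-ensembles. Define

$$h(M)=\operatorname{Tr}(M-I)-\log\det M,$$

$$u(G)=\sup_{A\in\mathcal S_+(\mathcal H)}\{\ell(\Phi^*A\Phi)-\operatorname{Tr}(GA)\},\qquad J(M)=h(M)-u(G(M)).$$

The Bregman divergence of $h$ is $D(M',M)=\operatorname{Tr}(M^{-1}M'-I)-\log\det(M^{-1}M')$, which is positive unless $M'=M$. The hypothesis of Theorem 2(i) says that $\rho<\infty$ and

$$\theta:=\rho\Big(\frac{\tau}{\tau+\lambda}\Big)^2<1.\tag{3}$$

**Theorem 4** (Convexity of the dual). *Under (3), the function $J-(1-\theta)h$ is convex on $\mathcal M$. The unique minimizer of $J$ is $M_\star=M(A_\star)$, and $J(M_\star)=F(A_\star)$. Moreover, for all $A\in\mathcal S_+(\mathcal H)$,*

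$$F(A)-F(A_\star)\ge(1-\theta)\,D(M(A),M_\star).$$

The proof is in Section B.2. For one sample, (3) always holds and the convex problem is explicit:

$$J(M)=h(M)-\log\det\big(\Phi^*(\lambda I+S^*MS)^{-1}\Phi\big)+k.$$

## 4 Implementation

The dual problem suggests alternating between $A$ and $M$.

> **Algorithm 1.** Start from $M_0=I$. For $t=0,1,\dots$:
>
> 1. Compute $G=\lambda I+S^*M_tS$ and $Q=(\Phi^*G^{-1}\Phi)^{-1}$.
> 2. Let $Y$ maximize $\ell(Y)-\operatorname{Tr}(QY)$ over $Y\succeq0$.
> 3. Set $A_{t+1}=G^{-1}\Phi\,QYQ\,\Phi^*G^{-1}$ and $M_{t+1}=M(A_{t+1})$.

When $\rho<\infty$, step 2 is a strictly concave problem over $k\times k$ matrices. For one sample, its solution is $Y=Q^{-1}$. Since $G$ differs from $\lambda I+S^*S$ by an operator of rank at most $k$, Woodbury's identity then gives a cost of $O(mk^2)$ per iteration, after one diagonalization of $S^*S$.

The regularized Picard iteration of FB acts instead on positive definite $m\times m$ matrices. In our notation, $B_{t+1}$ is the positive definite solution of

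$$B_{t+1}+\lambda B_{t+1}^2=B_t+\lambda B_t^2-B_t\nabla F(B_t)B_t.\tag{4}$$

## 5 Theoretical guarantees

**Convergence of Algorithm 1.** The following bound depends on the kernel and the nodes only through $\tau$.

**Theorem 5** (Linear convergence). *Under (3), for all $t\ge1$,*

$$F(A_t)-F(A_\star)+D(M_\star,M_t)\le\theta^t\,k\log(1+\tau/\lambda).$$

The proof is in Section B.2. For illustration, FB use a Gaussian kernel of bandwidth $\sigma=0.1$ on $[0,1]^2$, whose exact restriction operator has $\tau\le2\pi\sigma^2<0.063$. For one sample with $k=100$, $\lambda=0.1$ and $\tau\le0.063$, we get $\theta<0.15$, and ten iterations give an error below $10^{-6}$.

**Convergence of the regularized Picard iteration.** Uniqueness of the stationary point does not by itself imply that (4) converges to it. The fixed point equation $B\nabla F(B)B=0$ is weaker than stationarity when $B$ is singular, and $A_\star$ is singular as soon as $m>k$.

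**Theorem 6** (Global but slow convergence). *Under (3), for every $B_0\succ0$, the iterates (4) converge to $A_\star$. Furthermore,*

$$\frac{B_t^{-1}}{t}\to\nabla F(A_\star)\qquad\text{and}\qquad\liminf_{t\to\infty}\,t\,\big(F(B_t)-F(A_\star)\big)\ge m-k.$$

The proof is in Section B.4. With the random nodes of FB, $m-k=n$, so refining the quadrature increases the lower bound. The obstruction vanishes when $\mathcal I=\mathcal C$, which is the case in which FB tested convergence to an exact solution.

## 6 Hardness for two samples

**Theorem 7** (Two disjoint samples). *Fix a rational $\lambda>0$ and any $r>0$. Consider (1) with two disjoint samples of $\nu$ points each and an $r$-admissible kernel, given by a rational $m\times m$ Gram matrix.*

*(i) There is a constant $c$ such that approximating $\min F$ within $m^{-c}$ is NP-hard.*

*(ii) For every $\nu\ge2$, some instance with $O(\nu^4)$ nodes has at least $2^\nu-2$ spurious local minimizers. On this instance, $F(B_t)$ stays bounded away from $\min F$ for a nonempty open set of initializations of (4).*

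The proof is in Section B.5. In contrast with Grigorescu et al. [2022], the samples carry no combinatorial information here. The hard instance is encoded in the kernel.

## 7 Discussion

The non-convexity of (1) produces no suboptimal stationary point, for any kernel, exactly when the data satisfy (2) with $\rho=1$. For continuous DPPs, this separates one nonempty sample from several.

Three limitations remain. First, the negative results are worst-case over kernels, and do not describe a fixed Gaussian kernel on typical data. Second, when $\rho>1$ but no pair is negatively correlated, we construct a saddle point and do not know whether a spurious local minimizer must be possible. We also have no efficient test of $\rho=1$ for general overlapping samples. Third, our results concern optimization only. We make no claim about statistical accuracy and report no experiments.

---

# Supplementary Material

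**Roadmap.** Section A restates (2) in terms of $\ell$, derives the curvature bound behind the positive results, and explains how to construct kernels. Section B proves the statements of the main text.

## A Useful technical results

**Lemma 8.** *Let $Y\succ0$ and $Q=\nabla\ell(Y)$. Then $0\prec Q\preceq Y^{-1}$. Moreover, $\rho$ is the smallest constant in $[1,\infty]$ such that*

$$\operatorname{Tr}(QHQH)\le-\rho\,\nabla^2\ell(Y)[H,H]\tag{5}$$

*for all $Y\succ0$ and all symmetric $H$.*

*Proof.* Let $Q_{\mathcal U}$ be $(Y_{\mathcal U\mathcal U})^{-1}$ padded with zeros. Then $Q=\mathbb EQ_{\mathcal Y}$, which is positive definite because the samples cover $\mathcal C$. Also,

$$-\nabla^2\ell(Y)[H,H]=\mathbb E\operatorname{Tr}(Q_{\mathcal Y}HQ_{\mathcal Y}H).$$

Write $Y=V^\top V$ with $V$ square, and take its columns as the basis. Then $P_{\mathcal U}=VQ_{\mathcal U}V^\top$. Hence $\bar P\preceq I$ gives $Q\preceq Y^{-1}$, and (2) for $H$ is (5) for $V^\top HV$. ∎

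**Lemma 9** (Curvature bound). *Assume that $\mathcal C$ is a sample and that $\rho<\infty$. Let $G$ be a positive operator on $\mathcal H$, bounded with bounded inverse. Put $Q=(\Phi^*G^{-1}\Phi)^{-1}$ and $R=G^{-1}\Phi Q$.*

*The supremum defining $u(G)$ is attained only at $A_G=RYR^*$, where $Y$ is the unique maximizer of $\ell(Y)-\operatorname{Tr}(QY)$. The operator $A_G$ has rank $k$ and satisfies $A_G\preceq G^{-1}$. For a self-adjoint Hilbert–Schmidt operator $\dot G$, the function $t\mapsto u(G+t\dot G)$ is smooth near $0$, and its derivatives at $0$ satisfy*

$$u'=-\operatorname{Tr}(A_G\dot G),\qquad u''\le\rho\,\|G^{-1/2}\dot GG^{-1/2}\|^2.$$

*Proof.* Since $\mathcal C$ is a sample, $\ell$ has a negative definite Hessian and tends to $-\infty$ at singular matrices. It grows at most logarithmically. Thus the maximizer $Y\succ0$ exists, is unique, and solves $\nabla\ell(Y)=Q$.

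By the inverse function theorem, the maximum $\ell^*(Q)$ is smooth in $Q$, with $\nabla\ell^*(Q)=-Y$ and $\nabla^2\ell^*(Q)=(-\nabla^2\ell(Y))^{-1}$. Inequality (5) compares two positive definite operators on the space of symmetric matrices. Inverting them gives

$$\nabla^2\ell^*(Q)[H,H]\le\rho\,\|Q^{-1/2}HQ^{-1/2}\|^2.\tag{6}$$

Lemma 8 also gives $Q^{1/2}YQ^{1/2}\preceq I$.

The map $U=G^{-1/2}\Phi Q^{1/2}$ is an isometry from $\mathbb R^k$ into $\mathcal H$. Therefore

$$G-\Phi Q\Phi^*=G^{1/2}(I-UU^*)G^{1/2}\succeq0,$$

and the kernel of this operator is the range of $R$. It follows that $\operatorname{Tr}(GA)\ge\operatorname{Tr}(Q\,\Phi^*A\Phi)$, with equality exactly when $A=RY'R^*$ for some $Y'\succeq0$. In that case $\Phi^*A\Phi=Y'$, because $\Phi^*R=I$. Hence $u(G)=\ell^*(Q)$, and the unique maximizer is the rank $k$ operator

$$A_G=RYR^*=G^{-1/2}U\,(Q^{1/2}YQ^{1/2})\,U^*G^{-1/2}\preceq G^{-1}.$$

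Now put $N=G^{-1/2}\dot GG^{-1/2}$, $N_1=U^*NU$ and $N_2=(I-UU^*)NU$. The matrix $Q_t$ associated with $G+t\dot G$ satisfies

$$Q^{-1/2}Q_tQ^{-1/2}=\big(U^*(I+tN)^{-1}U\big)^{-1}=I+tN_1-t^2N_2^*N_2+O(t^3).$$

In particular $\dot Q=R^*\dot GR$, which gives the first derivative. By the chain rule and (6),

$$u''\le\rho\|N_1\|^2+2\operatorname{Tr}(Q^{1/2}YQ^{1/2}N_2^*N_2)\le\rho\|N_1\|^2+2\|N_2\|^2\le\rho\|N\|^2.$$

The last step uses $\rho\ge1$ and the block decomposition of $N$ along the range of $U$. ∎

For the negative results, let $m=k+n$. Given an $m\times m$ matrix $\Lambda\succ0$ and $\Psi\in\mathbb R^{m\times n}$, define, for $X\succeq0$,

$$F_{\Lambda,\Psi}(X)=-\ell(X_{\mathcal C\mathcal C})+\log\det(I+\Psi^\top X\Psi)+\operatorname{Tr}(\Lambda X).$$

**Lemma 10** (Constructing kernels). *Suppose that the last $n$ rows of $\Psi$ form an invertible matrix. Fix $\lambda>0$ and $n$ distinct nodes outside $\mathcal C$. There is a bounded continuous kernel whose Gram matrix on $\mathcal C\cup\mathcal I$ is the invertible matrix*

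$$\lambda\,\Theta^\top\Lambda^{-1}\Theta,\qquad\Theta=[e_1,\dots,e_k,\sqrt n\,\Psi].$$

*For this kernel, $F(A)=F_{\Lambda,\Psi}(\lambda\Lambda^{-1/2}A\Lambda^{-1/2})$ and $\tau/\lambda=\|\Psi^\top\Lambda^{-1}\Psi\|_{op}$.*

*Proof.* Choose a continuous $\phi:\mathcal X\to\mathbb R^m$ whose values on $\mathcal C\cup\mathcal I$ are the columns of $\sqrt\lambda\,\Lambda^{-1/2}\Theta$. The kernel $\phi(x)^\top\phi(y)$ has $\mathcal H\simeq\mathbb R^m$ and $S=\sqrt\lambda\,\Psi^\top\Lambda^{-1/2}$. Substitute in (1). ∎

This change of variables is a congruence, so it preserves stationary points and local minimizers.

## B Deferred proofs

### B.1 Proof of Proposition 1

(a) We use the inequality of Fortuin et al. [1971]: under a law on the subsets of a finite set that satisfies the lattice condition in (a), any two increasing real functions have nonnegative covariance. We reveal one point at a time, as in the classical argument of Harris [1960].

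Let $\xi_i=\mathbf 1_{i\in\mathcal Y}$, and let $\Delta_i$ be the $i$th increment of the martingale $\mathbb E[P_{\mathcal Y}\mid\xi_1,\dots,\xi_i]$. Condition on $\xi_1,\dots,\xi_{i-1}$, which preserves the lattice condition. Since $\xi_i$ is binary, $\Delta_i$ is a scalar multiple of the conditional covariance matrix $\operatorname{Cov}(\xi_i,P_{\mathcal Y})$. That matrix is positive semi-definite, because $\mathcal U\mapsto w^\top P_{\mathcal U}w$ is increasing for every vector $w$.

Thus $\Delta_i$ is positive or negative semi-definite, and $\operatorname{Tr}(\Delta_iH\Delta_iH)\ge0$. Orthogonality of martingale increments gives

$$\mathbb E\operatorname{Tr}(P_{\mathcal Y}HP_{\mathcal Y}H)-\operatorname{Tr}(\bar PH\bar PH)=\sum_i\mathbb E\operatorname{Tr}(\Delta_iH\Delta_iH)\ge0.$$

(b) The left side of (2) is at most $\|H\|^2$, and the expectation on its right is at least $p(\mathcal C)\|H\|^2$. Hence $\rho\le1/p(\mathcal C)$.

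Suppose that $\rho<\infty$, and let $\mathcal U,\mathcal V$ be disjoint and nonempty. For $\eta>0$, put

$$v_i=e_i-(1-\eta)\mathbf 1_{\mathcal U}/|\mathcal U|\qquad(i\in\mathcal U).$$

Define $v_i$ likewise on $\mathcal V$, and put $v_i=e_i$ elsewhere. This is a basis. At $\eta=0$, every proper subfamily of $(v_i)_{i\in\mathcal U}$ remains linearly independent and is orthogonal to $e=\mathbf 1_{\mathcal U}/\sqrt{|\mathcal U|}$. Hence $e^\top P_{\mathcal Y}e\to\mathbf 1_{\mathcal U\subset\mathcal Y}$ as $\eta\to0$. The same holds for $\mathcal V$, with $f=\mathbf 1_{\mathcal V}/\sqrt{|\mathcal V|}$.

Take $H=ef^\top+fe^\top$. If $P$ is symmetric and $e^\top Pf=0$, then $\operatorname{Tr}(PHPH)=2(e^\top Pe)(f^\top Pf)$. This applies to $P_{\mathcal Y}$ and $\bar P$, so letting $\eta\to0$ in (2) yields $\pi(\mathcal U)\pi(\mathcal V)\le\rho\,\pi(\mathcal U\cup\mathcal V)$. Every singleton has $\pi>0$, and induction gives $p(\mathcal C)=\pi(\mathcal C)>0$. ∎

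### B.2 Proof of Theorems 2(i), 4 and 5

By Proposition 1, $\mathcal C$ is a sample, so Lemma 9 applies.

**Comparing curvatures.** Let $v(M)=u(G(M))$. For $M\in\mathcal M$, put $G=G(M)$ and $\Xi=M^{1/2}SG^{-1/2}$. Since $G\preceq(\lambda+\tau)I$,

$$\Xi^*\Xi=I-\lambda G^{-1}\preceq\frac{\tau}{\tau+\lambda}\,I.$$

Along a segment of $\mathcal M$ with direction $\dot M$, we have $h''=\|M^{-1/2}\dot MM^{-1/2}\|^2$ and

$$G^{-1/2}\dot GG^{-1/2}=\Xi^*(M^{-1/2}\dot MM^{-1/2})\,\Xi.$$

Lemma 9 therefore gives $v''\le\theta h''$. Hence $J-(1-\theta)h=\theta h-v$ is convex.

**A descent inequality.** Define

$$\mathcal L(A,M')=-\ell(\Phi^*A\Phi)+\operatorname{Tr}(G(M')A)+h(M').$$

From the definitions,

$$\mathcal L(A,M')=F(A)+D(M',M(A)),\qquad J(M')=\min_A\mathcal L(A,M').\tag{7}$$

In particular, $J\ge\inf F$ and $J(M(A))\le F(A)$.

Fix $M\in\mathcal M$ and let $A^+=A_{G(M)}$. The first derivative in Lemma 9, followed by Taylor's formula with $v''\le\theta h''$, gives

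$$\mathcal L(A^+,M')=h(M')-v(M)-v'(M)[M'-M]\le J(M')+\theta D(M',M).$$

Taking $M'=M(A)$ and using (7), we obtain, for every $A$,

$$F(A^+)+D(M(A),M(A^+))\le F(A)+\theta\,D(M(A),M).\tag{8}$$

**Existence.** By (8) with $M=M(A)$, replacing $A$ by $A^+$ does not increase $F$. By Lemma 9, there is thus a minimizing sequence $W_jW_j^*\preceq I/\lambda$ with $W_j:\mathbb R^k\to\mathcal H$. Pass to a weakly convergent subsequence with limit $W$. Then $\Phi^*W_j\to\Phi^*W$, and $SW_j\to SW$ in norm because $S$ is compact. By weak lower semicontinuity of $\|W\|^2$, the operator $A_\star=WW^*$ minimizes $F$. In particular it is stationary.

**Uniqueness.** Let $\bar A$ be stationary and put $\bar M=M(\bar A)$. The convex function $\mathcal L(\cdot,\bar M)$ has gradient $\nabla F(\bar A)$ at $\bar A$, so $\bar A$ minimizes it. Therefore $\bar A=A_{G(\bar M)}$, which has rank $k$. With $M=\bar M$, inequality (8) becomes

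$$F(A)\ge F(\bar A)+(1-\theta)D(M(A),\bar M).$$

Taking $A=A_\star$ shows that $\bar M=M_\star$. Hence $\bar A=A_{G(M_\star)}=A_\star$, which proves Theorem 2(i) and the inequality in Theorem 4. By (7), $J(M_\star)=F(A_\star)=\min J$, and $J$ is strictly convex. This completes the proof of Theorem 4.

**Rate.** Algorithm 1 sets $A_{t+1}=A_{G(M_t)}$. Iterating (8) with $A=A_\star$ gives

$$F(A_t)-F(A_\star)+D(M_\star,M_t)\le\theta^tD(M_\star,I).$$

Since $A_\star\preceq I/\lambda$ has rank $k$,

$$D(M_\star,I)\le\log\det(I+SA_\star S^*)\le k\log(1+\tau/\lambda).\qquad∎$$

### B.3 Proof of Theorem 2(ii) and (iii)

**Prescribing a stationary point.** Let $Y\succ0$, $Q=\nabla\ell(Y)$ and $0<\varepsilon<1$. Given a matrix $\Gamma$ with $0\preceq\Gamma\preceq\varepsilon Q$, define

$$\tilde W=[\Gamma^{1/2},0]\in\mathbb R^{k\times n},\qquad Z=\tilde W^\top Y\tilde W,\qquad W=\tilde W(I-Z)^{-1/2}.$$

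Here $Z\preceq\varepsilon I$ by Lemma 8. We have $(I+W^\top YW)^{-1}=I-Z$ and $W(I-Z)W^\top=\Gamma$. For $\eta\ge0$, set

$$\Psi_\eta=\begin{pmatrix}W\\ \eta I_n\end{pmatrix},\qquad\Lambda_\eta=(Q\oplus I_n)-\Psi_\eta(I-Z)\Psi_\eta^\top.$$

At $\eta=0$, we get $\Lambda_0=(Q-\Gamma)\oplus I_n$. Since $Q-\Gamma\succeq(1-\varepsilon)Q$ and $WW^\top\preceq\frac{\varepsilon}{1-\varepsilon}Q$,

$$\|\Psi_0^\top\Lambda_0^{-1}\Psi_0\|_{op}\le\frac{\varepsilon}{(1-\varepsilon)^2}=\frac1{\beta(\varepsilon^{-2})}.$$

If $\beta(\varepsilon^{-2})>r$, Lemma 10 thus yields an $r$-admissible kernel for all small $\eta>0$. This remains true after a small perturbation of $\Lambda_\eta$.

The gradient of $F_{\Lambda_\eta,\Psi_\eta}$ at $X_0=Y\oplus0$ is $0\oplus I_n$, so $X_0$ is stationary. The direction $H\oplus0$ is feasible with either sign. Along it, the first derivative vanishes and the second derivative is

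$$-\nabla^2\ell(Y)[H,H]-\operatorname{Tr}(\Gamma H\Gamma H).\tag{9}$$

**Part (ii).** Choose $\varepsilon$ with $1<\varepsilon^{-2}<\rho$ and $\beta(\varepsilon^{-2})>r$. By Lemma 8, some $Y$ and $H$ violate (5) with the constant $\varepsilon^{-2}$. For $\Gamma=\varepsilon Q$, expression (9) is then negative, so $X_0$ is not a local minimizer.

**Part (iii).** Number the pair as $\{1,2\}$ and write $\pi_i=\pi(\{i\})$. Choose $\varepsilon$ with $1<\varepsilon^{-2}<\rho_{12}$ and $\beta(\varepsilon^{-2})>r$. Take $Y=I$, so that $Q=\operatorname{diag}(\pi_i)$, and

$$\Gamma=\varepsilon\operatorname{diag}(\pi_1,\pi_2,0,\dots,0),\qquad H=e_1e_2^\top+e_2e_1^\top.$$

Then (9) equals $2\pi(\{1,2\})-2\varepsilon^2\pi_1\pi_2<0$. This is the instability found in the unpenalized finite case by Anzai and Hino [2026, Proposition 2].

Let $\mu_+$, $\mu_-$ and $\mu_0$ be the minima of $F_{\Lambda,\Psi}$ under the constraints $X_{12}\ge0$, $X_{12}\le0$ and $X_{12}=0$. They are attained and depend continuously on $(\Lambda,\Psi)$. Indeed, sublevel sets are closed and locally uniformly bounded, and the terms involving $(\Lambda,\Psi)$ are jointly continuous.

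First take $\eta=0$. If $X_{12}=0$, replacing $X$ by its diagonal leaves the last two terms of $F_{\Lambda_0,\Psi_0}$ unchanged, and does not decrease $\ell$, by Hadamard's inequality. On diagonal matrices, the objective is convex in $(\log X_{ii})_{i\le k}$ and increasing in the other entries. Thus the stationary point $X_0$ attains $\mu_0$. By (9) and invariance under a sign change of the first coordinate, $\mu_+=\mu_-<\mu_0$.

Now add $t(H\oplus0)$ to $\Lambda$, which adds $2tX_{12}$ to the objective. For small $t_0>0$, we still have $\mu_\pm<\mu_0$ whenever $|t|\le t_0$. Moreover, $\mu_-<\mu_+$ at $t=t_0$, and $\mu_+<\mu_-$ at $t=-t_0$. These strict inequalities persist for small $\eta>0$.

Minimizers for $\mu_+$ and $\mu_-$ then have $X_{12}\ne0$, so they are local minimizers of the full problem. At $t=t_0$, those for $\mu_+$ are spurious. At some intermediate $t$, we have $\mu_+=\mu_-$, which gives two global minimizers. ∎

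### B.4 Proof of Theorem 6

We use the following fact from the proof of Theorem 3 in FB, which extends an argument of Mariet and Sra [2015]. For $\Sigma\succ0$, one has $F(\Sigma^{-1})=h_1(\Sigma)+h_2(\Sigma)$, where

$$h_1(\Sigma)=-\log\det\Sigma+\lambda\operatorname{Tr}\Sigma^{-1}$$

and $h_2$ is concave. The matrix $B_{t+1}^{-1}$ minimizes the convex majorant obtained by linearizing $h_2$ at $B_t^{-1}$. This holds for arbitrary samples.

**Square-summable steps.** The iterates lie in the compact set $\{F\le F(B_0)\}$. Since $\mathcal C$ is a sample, $\Phi^*B\Phi\succ0$ on this set. Hence $F$ is smooth near it, and each of its elements has rank at least $k$. Define

$$Z_t=-B_t^{-1}(B_{t+1}-B_t)B_t^{-1},\qquad E_t=-B_t^{1/2}Z_tB_t^{1/2},\qquad U_t=B_tZ_t,$$

so that $B_{t+1}=B_t^{1/2}(I+E_t)B_t^{1/2}$. The majorant decreases by the Bregman divergence of $h_1$. As $\operatorname{Tr}\Sigma^{-1}$ is convex, this divergence dominates that of $-\log\det$. Thus

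$$F(B_t)-F(B_{t+1})\ge\operatorname{Tr}E_t-\log\det(I+E_t).$$

The right side is summable, so $E_t\to0$ and $\sum_t\|E_t\|^2<\infty$.

**Growth of the inverses.** Below, $c$ denotes constants independent of $t$. With $\delta=B_{t+1}-B_t=-U_tB_t$, we have $B_{t+1}^2-B_t^2=B_{t+1}\delta+\delta B_t$. Equation (4) therefore reads

$$U_t+\lambda(B_{t+1}U_t+U_tB_t)=B_t\nabla F(B_t).\tag{10}$$

Taking the inner product with $U_t$ gives the first inequality below, and boundedness of the iterates gives the second:

$$\|U_t\|\le\|B_t\nabla F(B_t)\|\le c\|U_t\|.\tag{11}$$

Multiply (10) on the left by $B_t^{-1}$ and use $B_t^{-1}B_{t+1}=I-U_t^\top$. This gives

$$Z_t=\nabla F(B_t)-\lambda(U_t+U_t^\top-U_t^\top U_t).\tag{12}$$

Finally, the identity $(I+E)^{-1}=I-E+E(I+E)^{-1}E$ yields

$$B_{t+1}^{-1}-B_t^{-1}=Z_t+Z_tB_t^{1/2}(I+E_t)^{-1}B_t^{1/2}Z_t.\tag{13}$$

By (11) and (12), $Z_t$ is bounded. Hence (13) implies $\|B_t^{-1}\|_{op}\le c(t+1)$.

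**Convergence.** Since $U_t=-B_t^{1/2}E_tB_t^{-1/2}$, we get $\|U_t\|^2\le c(t+1)\|E_t\|^2$. Summability forces $\liminf\|U_t\|=0$. By (11), some limit point $\bar B$ satisfies $\bar B\nabla F(\bar B)=0$.

The matrix $\nabla F(\bar B)$ vanishes on the range of $\bar B$, so it has at least $k$ zero eigenvalues. On $\ker\Phi^*$, its quadratic form agrees with that of $G(M(\bar B))\succ0$, so it has at least $m-k$ positive eigenvalues. It is therefore positive semi-definite of rank $m-k$.

Thus $\bar B$ is stationary, and $\bar B=A_\star$. By monotonicity, $F(B_t)\to F(A_\star)$. Compactness and uniqueness of the minimizer give $B_t\to A_\star$.

**Lower bound.** Put $Z_\star=\nabla F(A_\star)$. Now (11) gives $U_t\to0$, and (12) gives $Z_t\to Z_\star$. Since $A_\star^{1/2}Z_\star=0$, the increments (13) tend to $Z_\star$. Hence $B_t^{-1}/t\to Z_\star$.

Split the spectral decomposition as $B_t=B_t'+B_t''$, where $B_t''$ carries the $m-k$ smallest eigenvalues. Since $Z_\star$ has rank $m-k$, the matrix $tB_t''$ converges to the pseudoinverse $Z_\star^\dagger$. By the mean value theorem,

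$$F(B_t)-F(A_\star)\ge F(B_t)-F(B_t')=\frac{\operatorname{Tr}(Z_\star Z_\star^\dagger)+o(1)}t=\frac{m-k+o(1)}t.\qquad∎$$

### B.5 Proof of Theorem 7

We reduce from computing the maximum cut of an unweighted simple graph, which is NP-hard [Garey et al., 1976]. Let $L$ be the Laplacian of a graph on $\nu\ge2$ vertices. Then $\|L\|_{op}\le\nu$, and $y^\top Ly=4\operatorname{cut}(y)$ for $y\in\{\pm1\}^\nu$.

**The instance.** Set $b=4\nu^2$, $a=b\nu$, $d_i=bi$, $\Delta=\operatorname{diag}(d_1,\dots,d_\nu)$, and

$$C=\begin{pmatrix}aI+L&\Delta\\ \Delta&aI+\mathbf 1\mathbf 1^\top\end{pmatrix}.$$

We have $C=WW^\top$, where the $n=O(\nu^4)$ columns of $W$ are:

- $d_i$ copies of $e_i+e_{\nu+i}$, for each $i$;
- $a-d_i$ copies each of $e_i$ and $e_{\nu+i}$, for each $i$;
- one vector $e_i-e_j$ per edge $\{i,j\}$;
- the vector $\sum_ie_{\nu+i}$.

Let $\bar W=\binom{W}{I_n}$. Apply Lemma 10 with $\mathcal C_1=\{1,\dots,\nu\}$, $\mathcal C_2=\{\nu+1,\dots,2\nu\}$ and

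$$\Psi=\sqrt\varepsilon\,\bar W,\qquad\Lambda=\tfrac12I-\Psi\Psi^\top+\varepsilon^2(C^2\oplus0).$$

From now on, write $F=F_{\Lambda,\Psi}$. Constants in $O(\cdot)$ may be polynomial in $\nu$, and $\varepsilon$ is a sufficiently small inverse polynomial in $\nu$. Then $\Lambda\succeq I/4$ and $\tau/\lambda=O(\varepsilon)<1/r$. Taking $\varepsilon=1/(nq^2)$ with $q$ an integer makes the Gram matrix rational and computable in polynomial time.

**Expansion of the objective.** Write $X_{[ij]}$ for the blocks of $X$ along $(\mathcal C_1,\mathcal C_2,\mathcal I)$. Using $\log x\le x/4+1$, we find $F(X)\ge\frac18\operatorname{Tr}X-\nu$. Hence $F(X)\le\nu+1$ implies $\operatorname{Tr}X\le24\nu$. On this bounded set,

$$F(X)=\nu+F_0(X)+\varepsilon^2F_2(X)+O(\varepsilon^3),\tag{14}$$

where

$$F_0(X)=\tfrac12\big(\operatorname{Tr}X-\log\det X_{[11]}-\log\det X_{[22]}\big)-\nu,$$

$$F_2(X)=\operatorname{Tr}(C^2X_{\mathcal C\mathcal C})-\tfrac12\|\bar W^\top X\bar W\|^2.$$

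Note that $2F_0(X)=\operatorname{Tr}X_{[33]}+\sum(x-1-\log x)$, the sum running over the eigenvalues of $X_{[11]}$ and $X_{[22]}$. Thus $F_0\ge0$, with equality exactly at the matrices

$$X(T)=\begin{pmatrix}I&T\\T^\top&I\end{pmatrix}\oplus0,\qquad\|T\|_{op}\le1.$$

At these matrices, the terms of $F_2$ that are linear in $T$ cancel. We obtain $F_2(X(T))=\frac12\operatorname{Tr}C^2-\gamma(T)$, where

$$\gamma(T)=\operatorname{Tr}(\Delta T\Delta T)+a^2\|T\|^2+a\|T\mathbf 1\|^2+a\operatorname{Tr}(LTT^\top)+(T\mathbf 1)^\top L(T\mathbf 1).$$

For $T_y=\operatorname{diag}(y)$, we have $\gamma(T_y)=\gamma_0+4\operatorname{cut}(y)$, with $\gamma_0=\operatorname{Tr}\Delta^2+a^2\nu+a\nu+a\operatorname{Tr}L$.

**Comparison with sign matrices.** Suppose that $\|T\|_{op}\le1$ and $y_iT_{ii}\ge0$ for all $i$. Put $\delta=\|T-T_y\|$. The rows and columns of $T$ have norm at most one, so

$$\operatorname{Tr}(\Delta T\Delta T)\le\sum_{i,j}d_id_jT_{ij}^2\le\operatorname{Tr}\Delta^2-\frac{b^2}2\sum_{i\ne j}T_{ij}^2.$$

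Here we used $2d_id_j=d_i^2+d_j^2-(d_i-d_j)^2$. Since $a\ge b$,

$$a^2\|T\|^2\le a^2\nu-\frac{b^2}2(\nu-\|T\|^2).$$

The two subtracted terms add up to $\frac{b^2}2(\nu-\sum_iT_{ii}^2)$. This is at least $b^2\delta^2/4$, because

$$\delta^2=\|T\|^2+\nu-2\sum_i|T_{ii}|\le2\Big(\nu-\sum_iT_{ii}^2\Big).$$

The third and fourth terms of $\gamma(T)$ are at most their values at $T_y$. The fifth exceeds its value at $T_y$ by $(T\mathbf 1-y)^\top L(T\mathbf 1+y)\le2\nu^2\delta$. Altogether,

$$\gamma(T)-\gamma(T_y)\le2\nu^2\delta-4\nu^4\delta^2.\tag{15}$$

The right side is always at most $1/4$. If some $T_{ii}=0$, then $\delta\ge1$, and it is at most $-2$.

**One local minimizer per sign vector.** Define

$$\Omega_y=\{X\succeq0:\ y_iX_{i,\nu+i}\ge0\text{ for all }i\},\qquad f_y=\nu+\varepsilon^2\big(\tfrac12\operatorname{Tr}C^2-\gamma_0-4\operatorname{cut}(y)\big).$$

Call the subset of $\Omega_y$ where some $X_{i,\nu+i}=0$ its *wall*. By (14), $F(X(T_y))=f_y+O(\varepsilon^3)$.

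Let $X\in\Omega_y$ satisfy $F(X)\le f_y+2\varepsilon^2$. Then (14) applies and gives $F_0(X)=O(\varepsilon^2)$. Thus $X_{[11]}$ and $X_{[22]}$ equal $I+O(\varepsilon)$, and $X_{[33]}=O(\varepsilon^2)$. Positivity of $X$ implies that $X_{[13]}$ and $X_{[23]}$ are $O(\varepsilon)$, and that $\|X_{[12]}\|_{op}\le1+O(\varepsilon)$.

With $T=X_{[12]}/\max(1,\|X_{[12]}\|_{op})$, we therefore have $X=X(T)+O(\varepsilon)$. Dropping $F_0\ge0$ in (14) gives

$$F(X)\ge f_y+\varepsilon^2\big(\gamma(T_y)-\gamma(T)\big)-O(\varepsilon^3).$$

Choose $\varepsilon$ so that these remainders are at most $\varepsilon^2/4$. By (15),

$$\Big|\min_{\Omega_y}F-f_y\Big|\le\frac{\varepsilon^2}2,\qquad F\ge f_y+\frac74\varepsilon^2\ \text{ on the wall of }\Omega_y.\tag{16}$$

A minimizer over $\Omega_y$ thus lies off the wall and is a local minimizer of $F$. Distinct $y$ give distinct local minimizers.

**Conclusion.** The sets $\Omega_y$ cover the cone, and the possible values of $f_y$ are spaced by $4\varepsilon^2$. By (16), an approximation of $\min F$ within $\varepsilon^2$ determines the maximum cut. Since $\varepsilon$ is inverse polynomial, this proves (i).

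For (ii), take the path graph. Exactly two sign vectors give its maximum cut, so the other $2^\nu-2$ give spurious local minimizers. Fix one such $y$. The positive definite $X\in\Omega_y$ with $F(X)<f_y+\varepsilon^2$ form a nonempty open set.

Start (4) in this set. The majorant of Section B.4 is convex along the segment from $B_t^{-1}$ to $B_{t+1}^{-1}$. Consecutive iterates are therefore joined by a path on which $F\le F(B_t)$. By (16), this path cannot reach the wall. The iterates thus remain in $\Omega_y$, where $F\ge\min F+3\varepsilon^2$. ∎
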